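\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\conv}{conv}

\title{Newton-type algorithms and Dantzig's rule:\\ a threshold at three parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Newton-type algorithm for inverse optimization describes the change of the costs by $d$ parameters, repeatedly asks an oracle for an optimal solution, and stores only the $d$ solutions that determine the current parameter values. This is the simplex method with Dantzig's rule, applied to a linear program with $d$ rows and exponentially many columns. For $d=1$ it is strongly polynomial by a theorem of Radzik. For the weighted span objective, where $d=2$, B\'erczi, Mendoza-Cadena and Varga gave a pseudo-polynomial bound.

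We prove that the method is polynomial if and only if $d\le 2$. With two parameters and a ground set of size $n$, it stops after $O(n^2\log^2 n)$ iterations for arbitrary real data, and $\Omega(n^2)$ iterations can occur. With three parameters it can take $2^{\Omega(n)}$ iterations. For linear programs with integer entries bounded by $K$, the worst-case number of pivots of Dantzig's rule is $\Theta(\log^2K)$ with two rows and $K^{\Omega(1)}$ with three. Consequently, Dantzig--Wolfe decomposition that retains only the basic columns is exponential with two linking constraints, and the Gilbert--Johnson--Keerthi distance algorithm can need $\varepsilon^{-\Omega(1)}$ iterations to reach accuracy $\varepsilon$ in $\R^3$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An inverse optimization problem asks for the least change of a cost function that makes a prescribed solution optimal. If the underlying problem is available only through an oracle, there is an obvious method to try: ask for an optimal solution, adjust the costs until it ties with the prescribed one, and repeat. B\'erczi, Mendoza-Cadena and Varga developed this Newton-type approach for the weighted $\ell_\infty$-norm~\cite{bmv1} and for the weighted span~\cite{bmv2}. In the first case the change is described by one parameter. In the second it is described by two, and the algorithm stores two of the solutions returned by the oracle. Their iteration bounds grow polynomially with the magnitude of the weights, and \cite{bmv2} ends by asking for a strongly polynomial algorithm.

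Does the dependence on the weights belong to the method, or only to its analysis? The question matters outside inverse optimization. With $d$ parameters and $d$ stored solutions, the method is the simplex method with Dantzig's rule on a linear program with $d$ rows whose columns are generated by an oracle. This is the original form of Dantzig--Wolfe decomposition~\cite{dw}. The number of columns is exponential in this setting, so fixing the number of rows does not by itself give a polynomial bound.

We answer the question for every $d$. The weighted span turns out to be the last case in which the method is efficient: it is strongly polynomial with two parameters and exponential with three.

\paragraph*{Previous work.}
With one parameter, the method is the Newton--Dinkelbach method, which Radzik~\cite{radzik92,radzik98} proved strongly polynomial for linear fractional combinatorial optimization. Wang, Yang and Zhang~\cite{wyz} obtained the bound $O(n^2\log n)$, and Dadush, Koh, Natura and V\'egh~\cite{dknv} obtained $O(n\log n)$ for a look-ahead variant. Zhang and Liu~\cite{zl} applied the method to inverse problems.

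With two parameters, one special case is well understood, namely the minimization of a convex function of one variable using two tangents. This is the method of Handler and Zang~\cite{hz} for a single resource constraint. It is polynomial by Mehlhorn and Ziegelmann~\cite{mz} and strongly polynomial by J\"uttner~\cite{juttner}. In this case all constraints have the same coefficient on the objective variable. The weighted span does not have this property, and it cannot be imposed by rescaling, since rescaling changes which constraint is the most violated. For any fixed number of parameters, multidimensional parametric search~\cite{cm,npt} gives strongly polynomial algorithms of a different kind, which simulate the underlying algorithm on symbolic costs.

Dantzig's rule is exponential on the examples of Klee and Minty~\cite{km}, and Wolfe's minimum-norm-point method is exponential as well~\cite{dhr}; Disser and Mosis~\cite{dm} recently showed that the latter method can simulate the former. In all these examples the dimension grows. Kaibel, Mechtel, Sharir and Ziegler~\cite{kmsz} studied pivot rules on three-dimensional polytopes in terms of the number of facets. Our concern is the size of the coefficients. Forcing $N$ iterations with coefficients of $O(N)$ bits is easy even for $d=1$. We are not aware of an earlier superpolynomial lower bound in the bit length of the coefficients for any fixed number of rows.

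\paragraph*{Problem formulation.}
We use the notation of~\cite{bmv2}. An instance consists of a ground set $S$ of size $n$, a family $\cF\subseteq 2^S$, a member $F^*\in\cF$, costs $c\in\R^S$ and positive weights $w\in\R^S$. An oracle $\cO$ returns a minimum-cost member of $\cF$ for any cost function. We write $\frac1w(X)\coloneqq\sum_{s\in X}1/w(s)$. A \emph{deviation vector} $p\in\R^S$ is \emph{feasible} if $F^*$ has minimum $(c-p)$-cost. In the \emph{constrained} problem, bounds $\ell\le p\le u$ are imposed too. The \emph{weighted span} of $p$ is $\max_s w(s)p(s)-\min_s w(s)p(s)$. Given a partition $S=S_1\cup\dots\cup S_d$, we also consider the \emph{$d$-group norm} $\sum_{i=1}^d\max_{s\in S_i}w(s)|p(s)|$.

For $x\in\R^d$ and $s\in S_i$, let $p_x(s)\coloneqq x_i/w(s)$ if $s\in F^*$, and $p_x(s)\coloneqq-x_i/w(s)$ otherwise. Then $(c-p_x)(F^*)-(c-p_x)(F)$ equals
\begin{equation}\label{eq:vF}
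v_F(x)\coloneqq c(F^*)-c(F)-\sum_{i=1}^d x_i\cdot\tfrac1w\big((F\triangle F^*)\cap S_i\big).
\end{equation}
Increasing $p$ on $F^*$ and decreasing it elsewhere keeps $F^*$ optimal. Hence the unconstrained problem under the $d$-group norm amounts to minimizing $x_1+\dots+x_d$ subject to $x\ge0$ and $v_F(x)\le0$ for all $F\in\cF$. For the weighted span, take $S_1=F^*$ and $S_2=S\setminus F^*$, and replace $x\geq 0$ by $x_1+x_2\ge0$. The parameters of~\cite{bmv2} are $\delta=x_1+x_2$ and $\Delta=-x_2$. One call to $\cO$ finds a set $F$ maximizing $v_F(x)$.

In general, let $V$ be a finite set of affine functions on $\R^d$, called \emph{constraints}, and let $z$ be a nonzero linear function. We want to minimize $z(x)$ subject to $v(x)\le0$ for all $v\in V$. A \emph{basis} is a set $B$ of $d$ constraints with a unique common zero $x_B$, its \emph{vertex}, such that
\begin{equation}\label{eq:basis}
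\sum_{v\in B}\lambda_v v(x)=z(x_B)-z(x)\qquad\text{for all }x\in\R^d
\end{equation}
with some multipliers $\lambda_v\ge0$. It is \emph{nondegenerate} if the multipliers are positive. The \emph{Newton-type scheme} starts from a basis $B$ and repeats the following iteration.
\begin{enumerate}[label=(\roman*)]\itemsep0em
\item Find $v\in V$ maximizing $v(x_B)$. If $v(x_B)\le0$, return $x_B$.
\item If the constraints in $B\cup\{v\}$ are inconsistent, return \texttt{Infeasible}. Otherwise replace $B$ by a basis contained in $B\cup\{v\}$ whose vertex satisfies all of these constraints.
\end{enumerate}
Ties are broken arbitrarily. The dual program has $d$ rows and a column for each $v\in V$, with reduced cost $v(x_B)$. The scheme is thus the simplex method with Dantzig's rule on the dual. In the scheme \emph{with memory $m$}, step (ii) uses the union of the last $m$ bases in place of $B$. This models the practice of deleting a constraint only after it has been inactive for some time.

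We say that $V$ has \emph{type $(n,K)$} if there are $n$ affine functions, with arbitrary real coefficients, such that every constraint is a combination of them with integer coefficients in $[-K,K]$. Throughout, $L\coloneqq n\log_2(2nK)$. The functions in~\eqref{eq:vF} have type $(n,1)$. Constraints with integer coefficients in $[-K,K]$ have type $(d+1,K)$.

\paragraph*{Our results.}
Our main result is that the scheme is exponential for $d\ge 3$. For every $N$, we construct a program in three variables with integer coefficients of size $N^{O(1)}$ on which it makes at least $N$ iterations (Theorem~\ref{thm:three}). These iterations involve no ties and no degenerate bases. The lower bound persists when the memory is proportional to the bit length of the coefficients. It yields $2^{\Omega(n)}$ iterations for inverse optimization under the $3$-group norm, an exponential lower bound for Dantzig--Wolfe decomposition with two linking constraints, and an $\varepsilon^{-\Omega(1)}$ lower bound for the Gilbert--Johnson--Keerthi algorithm~\cite{gjk} in $\R^3$ (Corollaries~\ref{cor:inverse}--\ref{cor:gjk}).

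Three is the exact threshold. For $d=2$, the scheme makes $O(L^2)$ iterations on every program of type $(n,K)$ (Theorem~\ref{thm:two}). For integer coefficients this is $O(\log^2K)$, which is tight (Theorem~\ref{thm:tight}). On unconstrained instances, the algorithm of~\cite{bmv2} is therefore strongly polynomial without any modification, and its worst case lies between $\Omega(n^2)$ and $O(n^2\log^2n)$ iterations. Bounds and multiple cost functions can be absorbed into the constraints, which answers the question of~\cite{bmv2} in full (Corollary~\ref{cor:span}).

\medskip
Section~\ref{sec:lp} translates between inverse problems and linear programs. Sections~\ref{sec:two} and~\ref{sec:three} treat two and three parameters and are independent of each other. Section~\ref{sec:cons} derives the consequences of the lower bound.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deviation vectors and linear programs}\label{sec:lp}
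%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The special form of optimal deviation vectors found in \cite[Lemma~1]{bmv2} turns the constrained weighted span problem into a single linear program. We allow $k$ cost functions, all of which must make $F^*$ optimal after the modification.

\begin{lemma}\label{lem:span}
The constrained weighted span problem with cost functions $c^1,\dots,c^k$ reduces to a program of type $(O(kn),1)$ in two variables, for which a most violated constraint can be found by $k$ calls to $\cO$.
\end{lemma}
\begin{proof}
Let $p_{\alpha,\beta}(s)$ be $\min\{\beta/w(s),u(s)\}$ for $s\in F^*$, and $\max\{\alpha/w(s),\ell(s)\}$ otherwise. Minimize $\beta-\alpha$ subject to $\alpha\le\beta$, $\alpha\le\min_sw(s)u(s)$, $\beta\ge\max_sw(s)\ell(s)$, and
\begin{equation}\label{eq:trunc}
c^j(F^*)-c^j(F)-p_{\alpha,\beta}(F^*\setminus F)+p_{\alpha,\beta}(F\setminus F^*)\le0\qquad(F\in\cF,\ 1\le j\le k).
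\end{equation}
The first three conditions give $\ell\le p_{\alpha,\beta}\le u$ and $\alpha\le w(s)p_{\alpha,\beta}(s)\le\beta$. So a solution yields a feasible deviation vector of weighted span at most $\beta-\alpha$. Conversely, let $p$ be feasible, and let $\alpha$ and $\beta$ be the extreme values of $w(s)p(s)$. The first three conditions hold, and so does~\eqref{eq:trunc}, because $p_{\alpha,\beta}\ge p$ on $F^*$ and $p_{\alpha,\beta}\le p$ elsewhere.

The left side of~\eqref{eq:trunc} is the maximum of the affine functions obtained by choosing a finite term in each minimum and maximum. We take all of these as constraints. Each is a $\{0,\pm1\}$-combination of the constants $c^j(s)$, the finite bounds, and the functions $\alpha/w(s)$ and $\beta/w(s)$. For each $j$, a call to $\cO$ with costs $c^j-p_{\alpha,\beta}$ identifies the largest one at $(\alpha,\beta)$.
\end{proof}

In the other direction, every covering program arises from a small inverse problem.

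\begin{lemma}\label{lem:encode}
Let $V$ consist of functions $\gamma-\sum_{i=1}^da_ix_i$, where $\gamma$ and the $a_i$ are integers with $|\gamma|<2^b$ and $0<a_i<2^b$. There is an instance with $O(db)$ elements and $F^*=S_1$ for which $\{v_F\mid F\in\cF\setminus\{F^*\}\}=\{bv\mid v\in V\}$.
\end{lemma}
\begin{proof}
Each $S_i$ gets $2b$ elements of cost zero, on which $1/w$ takes the values $1,2,\dots,2^{2b-1}$. The group $S_1$ also gets $2b$ elements of weight $1$, with costs $\pm b2^r$ for $0\le r<b$. Given $v\in V$, choose $e\le b$ of the latter elements with total cost $b\gamma$. Add elements of cost zero whose $1/w$-values sum to $ba_1-e$ in $S_1$, and to $ba_i$ in $S_i$ for $i>1$. If $D$ is the resulting set, then $v_{F^*\triangle D}=bv$. Let $\cF$ consist of $F^*$ and these sets $F^*\triangle D$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two parameters}\label{sec:two}
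%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section, points are written as $x=(y,z)$, the objective is $z$, and $V$ has type $(n,K)$. The difficulty, compared with one parameter, is that a discarded constraint can become violated again. The proof has three steps.
\smallskip

\noindent\textbf{Step 1. Trajectories.} We isolate the properties shared by the scheme and the algorithm of~\cite{bmv2}. Both follow a zigzag path along which $z$ does not decrease.
\smallskip

\noindent\textbf{Step 2. Choosing norms.} We show that certain sequences of iterations split into $O(L)$ intervals, in each of which every cut has constant depth in a suitable norm. This bounds the number of iterations along each straight piece of the path.
\smallskip

\noindent\textbf{Step 3. Counting the turns.} We apply Step 2 to the constraints that carry the larger multiplier at a turn of the path. Within one interval, the path can turn only $O(1)$ times.

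\subsection{Trajectories}

A constraint is \emph{left}, \emph{right} or \emph{flat} according as its coefficient on $y$ is negative, positive or zero. A \emph{wedge} is a nondegenerate basis formed by a left and a right constraint.

Consider a sequence $x_1,v_1,x_2,\dots,v_T,x_{T+1}$ of points and constraints such that
\[
v_t(x_t)=\max_{v\in V}v(x_t)>0,\qquad v_t(x_{t+1})=0,\qquad z(x_{t+1})\ge z(x_t)\qquad(1\le t\le T).
\]
Step $t$ is \emph{flat} if $v_t$ is flat. It is \emph{horizontal} if $v_t$ is not flat and $z(x_{t+1})=z(x_t)$. It is \emph{regular} if $v_t$ forms a wedge with a designated constraint $o_t$ that vanishes at both $x_t$ and $x_{t+1}$. By~\eqref{eq:basis}, a regular step strictly increases $z$. We call the sequence a \emph{trajectory} if
\begin{enumerate}[label=(T\arabic*)]\itemsep0em
\item every step is flat, horizontal or regular,
\item consecutive horizontal steps have the same direction, and
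\item a regular step $t$ can only be followed by a flat step, or by a regular step with $o_{t+1}\in\{o_t,v_t\}$.
\end{enumerate}

\begin{lemma}\label{lem:traj}
The iterations of the scheme with $d=2$ form a trajectory. So do the iterations of \cite[Algorithm~1]{bmv2} on an unconstrained instance.
\end{lemma}
\begin{proof}
In the scheme, the new vertex satisfies the old basis, so $z$ does not decrease. The new basis contains $v_t$; let $o_t$ be its other member. Suppose that $v_t$ is not flat. If $o_t$ is flat, the step is horizontal. Otherwise~\eqref{eq:basis} forces $\{v_t,o_t\}$ to be a wedge, and the step is regular. A wedge has no flat member, which gives (T3). Property (T2) follows from $v_t(x_t)>0=v_t(x_{t+1})\ge v_t(x_{t+2})$.

For the algorithm of~\cite{bmv2}, put $(y,z)=(\Delta,\delta)$, so that
\[
v_F=c(F^*)-c(F)-\tfrac1w(F^*\setminus F)\cdot z-\big(\tfrac1w(F^*)-\tfrac1w(F)\big)\cdot y.
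\]
The sets called small and large there give left and right constraints. Any such pair is a wedge, since the coefficient on $z$ is nonpositive for all sets and negative for small ones. Without bounds, five cases of the algorithm occur. Case 1.1 is a flat step, and it erases the stored sets. Cases 2.1.1 and 4.1.1 are horizontal steps, and they occur only while no set of the opposite kind is stored. Cases 3.1.1 and 5.1.1 move to the common zero of the new constraint and the stored constraint of the opposite kind, and store these two. Stored constraints vanish at the current point, so these steps are regular, and (T1)--(T3) hold.
\end{proof}

\subsection{Choosing norms}

We regard a constraint as a linear function on $\R^3$, evaluated at $\hat x\coloneqq(y,z,1)$. Given a Euclidean norm on $\R^3$, constraints are measured in the dual norm. The next lemma takes the place of Goemans' lemma on geometric sequences of subset sums~\cite{radzik98}. Its proof uses the familiar determinant potential for rank-one updates, normalized by a lattice determinant; compare the potential of Jiang~\cite{jiang}.

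\begin{lemma}\label{lem:norm}
Let $v_1,\dots,v_q\in V$ and $x_1,\dots,x_q\in\R^2$ satisfy $v_j(x_j)>0$, and $|v_i(x_j)|\le v_j(x_j)$ for $i>j$. Then $O(L)$ indices can be marked so that every interval of unmarked indices admits a Euclidean norm with
\[
v_j(x_j)\ge\tfrac16\|v_j\|\,\|\hat x_j\|\qquad\text{for all $j$ in the interval.}
\]
If in addition $v_i(x_j)\le0$ for $i<j$, then $q=O(L)$.
\end{lemma}
\begin{proof}
Scan the indices from $q$ down to $1$. Among the constraints marked so far, maintain a linear basis $E$ of their span whose parallelepiped has maximum volume. Mark $j$ if $v_j$ is not a combination of $E$ with coefficients in $[-2,2]$.
\medskip

\noindent\emph{The norms.} On an interval of unmarked indices, $E$ is fixed and consists of constraints with larger indices. Extend $E$ to a basis of the space of affine functions by adding sufficiently small functions. Then $|e(x_j)|\le v_j(x_j)$ for every member $e$ of this basis and every $j$ in the interval. Declare the basis orthonormal. This gives $\|v_j\|\le2\sqrt3$ and $\|\hat x_j\|\le\sqrt3\,v_j(x_j)$, as required.
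\medskip

\noindent\emph{The number of marks.} Let $f_1,\dots,f_r$ be the marked constraints in the order of marking. By the definition of the type, they are the images of vectors $h_1,\dots,h_r\in\Z^n\cap[-K,K]^n$ under one linear map. Let $D_j$ be the volume of $E$ after $f_j$ is marked. Let $G_j$ be the determinant of $\sum_{i\le j}f_if_i^{\mathsf T}$ on the span of $f_1,\dots,f_j$, and let $H_j$ be the determinant of $\sum_{i\le j}h_ih_i^{\mathsf T}$ on $U_j\coloneqq\operatorname{span}(h_1,\dots,h_j)$. The Cauchy--Binet formula gives $D_j^2\le G_j\le r^3D_j^2$. It also shows that
\[
I_j\coloneqq H_j/\det(\Z^n\cap U_j)^2
\]
is the sum, over the linear bases of $U_j$ chosen from $h_1,\dots,h_j$, of the squared index in $\Z^n\cap U_j$ of the lattice that they generate. In particular, $I_1\ge1$. A sublattice of $\Z^n$ has determinant at least $1$, so $I_r\le H_r\le(rnK^2)^n$.

Suppose that $U_j\ne U_{j-1}$. If a basis of $U_{j-1}$ generates the lattice $\Gamma$, then $(\Z^n\cap U_{j-1})/\Gamma$ embeds into $(\Z^n\cap U_j)/(\Gamma+\Z h_j)$. Hence $I_j\ge I_{j-1}$.

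Suppose that $U_j=U_{j-1}$. Then $f_j$ lies in the span of its predecessors, so $D_j\ge2D_{j-1}$ by Cramer's rule. The formula for a rank-one update gives
\[
\frac{I_j}{I_{j-1}}=1+\max_{\xi}\frac{\xi(h_j)^2}{\sum_{i<j}\xi(h_i)^2}\ \ge\ 1+\max_{\eta}\frac{\eta(f_j)^2}{\sum_{i<j}\eta(f_i)^2}=\frac{G_j}{G_{j-1}}.
\]
Here $\xi$ and $\eta$ range over the nonzero linear functionals on the respective spans, and the inequality holds because every $\eta$ pulls back to some $\xi$.

Thus $I_b/I_a\ge4^{b-a}/r^3$ whenever $a\le b$ and $U_a=U_b$. There are at most $n$ distinct subspaces $U_j$, so $4^{r-n}r^{-3n}\le(rnK^2)^n$. This means $4^{r/n}\le4(r/n)^4n^5K^2$, and hence $r=O(L)$.
\medskip

\noindent\emph{The last statement.} Let $i<j$ lie in one unmarked interval. Evaluation at $\hat x_j/\|\hat x_j\|$ shows that the unit vectors $v_i/\|v_i\|$ and $v_j/\|v_j\|$ are at distance at least $1/6$. The dimension is three, so the interval has $O(1)$ indices.
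\end{proof}

\begin{lemma}\label{lem:straight}
A trajectory has $O(L)$ flat steps. Any sequence of consecutive steps that move along one line in one direction has length $O(L)$.
\end{lemma}
\begin{proof}
In the first case, each $v_t$ is a decreasing function of $z$. In the second, its restriction to the line decreases in the direction of motion. In both cases, steps $i$ and $j$ of the sequence in question satisfy $0<v_i(x_j)\le v_j(x_j)$ if $i>j$, and $v_i(x_j)\le0$ if $i<j$. Apply Lemma~\ref{lem:norm}.
\end{proof}

\subsection{Counting the turns}

A \emph{run} is a maximal sequence of consecutive regular steps with the same $o_t$. It moves upwards along the line $o_t=0$, so Lemma~\ref{lem:straight} bounds its length.

\begin{lemma}\label{lem:runs}
A trajectory has $O(L)$ runs.
\end{lemma}
\begin{proof}
The flat steps divide the trajectory into $O(L)$ blocks. Number the runs of a block consecutively, and let $r_j$ be the constraint $v_t$ of the last step of run $j$. By (T3), run $j+1$ moves along the line $r_j=0$ and ends at the vertex of the wedge $\{r_j,r_{j+1}\}$. In particular, the $r_j$ are alternately left and right.

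Call run $j$ \emph{heavy} if the multiplier of $r_j$ is at least that of its partner in one of the wedges $\{r_{j-1},r_j\}$ and $\{r_j,r_{j+1}\}$, as far as these are defined. Of two consecutive runs in a block, at least one is heavy.

Let $t$ be the last step of a heavy run $j$, let $r'$ be such a partner, and let $\lambda\ge\lambda'$ be the two multipliers. For every step $s\le t$, the point $x_s$ is not higher than the vertex of the wedge. So~\eqref{eq:basis} gives $\lambda r_j(x_s)+\lambda'r'(x_s)\ge0$. Both $r_j(x_s)$ and $r'(x_s)$ are at most $v_s(x_s)$, and therefore
\[
|r_j(x_s)|\le v_s(x_s).
\]
Hence Lemma~\ref{lem:norm} applies to the last steps of all heavy runs of the trajectory. Remove the marked runs and cut at the ends of the blocks. This leaves $O(L)$ groups of consecutive runs, each with one norm that serves all its heavy runs. It suffices to show that a group has $O(1)$ runs.
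\medskip

\noindent\emph{Coordinates.} Fix a group and its norm. Let $\varepsilon\coloneqq1/400$, and let $e$ be the unit vector in the direction $(1,0,0)$. The orthogonal projection of $\hat x$ to $e^\perp$ is nonzero and depends only on $z$. As $z$ grows, it turns monotonically through a total angle of at most $\pi$. After removing $O(1)$ further runs, we may therefore split the group into $O(1)$ parts, during each of which the projection turns by at most $\arctan\varepsilon$.

Fix a part. There are orthonormal coordinates with first axis $e$ in which, for every point $x$ on the polygonal path of this part, $\hat x$ is a positive multiple of
\[
(\cos\vartheta,\ \sin\vartheta,\ \psi\sin\vartheta)\qquad\text{with }0<\vartheta<\pi\text{ and }0\le\psi\le\varepsilon.
\]
This vector has norm at least $1$. The angle $\vartheta$ is continuous, and it is monotone along each run, because $\cot\vartheta$ is a ratio of affine functions of $x$ with positive denominator. Let $(\vartheta_j,\psi_j)$ belong to the endpoint of run $j$.
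\medskip

\noindent\emph{Movement of $\vartheta$.} Let run $j$ be heavy, and write $r_j/\|r_j\|=(a_1,a_2,a_3)$. This function vanishes at the endpoint of the run. Its value at the vector above is therefore
\begin{equation}\label{eq:sine}
a_1\cos\vartheta+(a_2+a_3\psi)\sin\vartheta=\rho\sin(\vartheta-\vartheta_j)+a_3(\psi-\psi_j)\sin\vartheta
\end{equation}
for some $\rho$ with $|\rho|\le2$. The last term has absolute value at most $\varepsilon$. Since $a_1=-\rho\sin\vartheta_j$, we have $\rho>0$ if $r_j$ is left and $\rho<0$ if $r_j$ is right.

At the start of the last step of run $j$, the value~\eqref{eq:sine} is at least $1/6$. Thus $\rho\sin(\vartheta-\vartheta_j)\ge1/7$ there. It follows that $|\rho|\ge1/7$ and that $\vartheta$ changes by at least $1/14$ during run $j$. It decreases if $r_j$ is left and increases if $r_j$ is right.

If run $j+1$ belongs to the part, then~\eqref{eq:sine} vanishes along it, so $|\sin(\vartheta-\vartheta_j)|\le7\varepsilon$ throughout. By continuity, $\vartheta$ changes by at most $\arcsin(7\varepsilon)<1/28$ during run $j+1$. In particular, this run is not heavy.

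Consequently, exactly every second run of the part is heavy, and the constraints $r_j$ of the heavy runs are all left or all right. Each heavy run and its successor together move $\vartheta$ by at least $1/28$, always in the same direction. As $0<\vartheta<\pi$, the part has $O(1)$ runs.
\end{proof}

\begin{thm}\label{thm:two}
Every trajectory of a program of type $(n,K)$ has $O(n^2\log^2(2nK))$ steps. In particular, this bounds the number of iterations of the Newton-type scheme for $d=2$.
\end{thm}
\begin{proof}
A trajectory consists of $O(L)$ flat steps, at most one sequence of horizontal steps in each block, and $O(L)$ runs. Each such sequence and each run has $O(L)$ steps by Lemma~\ref{lem:straight}.
\end{proof}

\subsection{Tightness and the weighted span}

\begin{thm}\label{thm:tight}
For every $m\ge2$, there is a program in two variables with integer coefficients of size $2^{O(m)}$ on which the scheme makes at least $m^2$ iterations.
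\end{thm}
\begin{proof}
For $k,j\in\{1,\dots,m\}$, take $3^{2m}$ times the functions
\[
P_k\coloneqq3^{-m-k}(k-y),\qquad Q_{k,j}\coloneqq3^{-j}\big(m(2ky-k^2)+j-z\big).
\]
The program is feasible, and its bases are the pairs consisting of one $P$ and one $Q$. At the point $x_{k,j}\coloneqq(k,mk^2+j)$, where $0\le j\le m$, we have
\[
Q_{k',j'}(x_{k,j})=3^{-j'}\big(j'-j-m(k-k')^2\big).
\]
So the unique most violated constraint is $Q_{k,j+1}$ if $j<m$, and $P_{k+1}$ if $j=m$ and $k<m$. In the first case the scheme moves to $x_{k,j+1}$, and in the second to $x_{k+1,0}$. Starting from $\{P_1,Q_{1,1}\}$, it makes $m^2+m-2$ iterations.
\end{proof}

\begin{cor}\label{cor:span}
For arbitrary costs and positive weights, the following hold.
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item On unconstrained instances, \cite[Algorithm~1]{bmv2} makes $O(n^2\log^2n)$ calls to $\cO$, and it makes $\Omega(n^2)$ calls in the worst case.
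\item The Newton-type scheme solves the constrained weighted span problem with $k$ cost functions using $O(k^3n^2\log^2(kn))$ calls to $\cO$. It is strongly polynomial if $\cO$ is.
\end{enumerate}
\end{cor}
\begin{proof}
The upper bound in (a) follows from Lemma~\ref{lem:traj} and Theorem~\ref{thm:two}. For the lower bound, substitute $y=2x_1+x_2$ and $z=5m^2(x_1+x_2)$ in Theorem~\ref{thm:tight}. All coefficients on $x_1$ and $x_2$ become negative, so Lemma~\ref{lem:encode} gives an instance with $n=O(m)$. The algorithm starts at $(y,z)=(0,0)$. It finds $P_1$ and moves horizontally to $(1,0)$, then finds $Q_{1,1}$ and moves to $x_{1,1}$. From there it follows the path above.

For (b), use Lemma~\ref{lem:span} with $y=\alpha$ and $z=\beta-\alpha$. To obtain a first basis, start at the origin, where the flat constraint $\alpha\le\beta$ is tight. While the most violated constraint is flat, increase $z$ until it is tight; if it is a positive constant, the problem is infeasible. If a feasible point is reached, it is optimal. Otherwise, after $O(L)$ such steps by Lemma~\ref{lem:straight}, we find a constraint that is not flat. It forms a basis with the last flat one, and Theorem~\ref{thm:two} applies. Every point is determined by at most two constraints, so for rational input all numbers have polynomial size.
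\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Three parameters}\label{sec:three}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Our program minimizes the maximum of affine functions on a plane. That is, it minimizes $z$ subject to $f(y)-z\le0$ for a set of \emph{pieces} $f$. A most violated constraint is then a largest piece. Three pieces form a nondegenerate basis exactly if the triangle spanned by their gradients contains the origin in its interior.

The iterates travel around the boundary of a large triangle. Near each side, a \emph{floor} rises towards the opposite corner and a very steep \emph{wall} rises outwards. Together they form an almost level gutter along that side. At the start of a gutter, the floor of the next side is violated by a large amount, but the iterate can satisfy it by sliding along the gutter, with almost no gain in $z$. The wall of the next side then creates a slightly higher gutter, and the old floor is discarded. One side later, the floors of the old side are violated as much as before. Each side has many nearly identical floors and walls. They are tangents of parabolas, arranged so that the position of the iterate always selects the next copy.

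\subsection{The construction}

Fix the memory $m\ge1$ and an integer $N\ge2$, and put $M\coloneqq100m^2N$. The simplex method is the case $m=1$. We work in the plane
\[
Y\coloneqq\{(y_0,y_1,y_2)\in\R^3\mid y_0+y_1+y_2=M^5-3\}.
\]
Subscripts of $y$, and only these, are read modulo $3$. For $0\le k\le N$ and $0\le i<m$, define the floors and walls
\begin{align*}
A_k(y)&\coloneqq y_k+\frac{mk\,(M^5-y_k-k)}{M^3}+\frac{y_{k-1}}{M^5},\\
W_{k,i}(y)&\coloneqq3^i\,\varphi_k(y_k+iM^2),\qquad\text{where }\ \varphi_k(t)\coloneqq-M^4t+M^2k\,(t+M^2-k/2).
\end{align*}
We have $\varphi_k(t)=M^2k^2/2-(M^4-M^2k)(t-k)$, so $\varphi_k$ is decreasing. Since $M\ge200$ and $m^2N=M/100$, direct substitution gives
\begin{align}
&\varphi_k(k-0.01)>M^3\quad\text{and}\quad\varphi_k(k+0.01)<0,\label{eq:w1}\\
&\varphi_k(t)\le M^5/40&&\text{if }t\ge-2,\label{eq:w2}\\
&0.99\,qM^6\le\varphi_k(t)\le1.01\,qM^6&&\text{if }q\ge1\text{ and }|t+qM^2|\le N+1,\label{eq:w3}\\
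&\big|A_k(y)-y_k-mkM^2-y_{k-1}/M^5\big|\le0.02&&\text{if }|y_k|\le1.5\,mM^2.\label{eq:f}
\end{align}
Define
\begin{align*}
B_{k,i}&\coloneqq\{W_{k-1,0},\,A_k,\,W_{k,i}\}&&(1\le k\le N,\ 0\le i<m),\\
B_{k,m}&\coloneqq\{W_{k-1,0},\,A_k,\,A_{k-1}\}&&(2\le k\le N).
\end{align*}
We will show that the scheme visits the sequence
\begin{equation}\label{eq:seq}
B_{1,0},\quad B_{2,m},B_{2,m-1},\dots,B_{2,0},\quad B_{3,m},\dots,B_{3,0},\quad\dots,\quad B_{N,m},\dots,B_{N,0}.
\end{equation}

\subsection{Locating the vertices}

We write $a\approx b$ for $|a-b|\le0.1$.

\begin{lemma}\label{lem:vertex}
Each $B_{k,i}$, including $B_{k,m}$, is a nondegenerate basis. Its vertex satisfies
\[
y_{k-1}\approx k-1,\qquad y_k\approx k-iM^2,\qquad z\approx k+(mk-i)M^2.
\]
In particular, $0<z<M^3$.
\end{lemma}
\begin{proof}
Use $(y_{k-1},y_k)$ as coordinates on $Y$. The gradients of $W_{k-1,0}$ and $A_k$ have the sign patterns $(-,0)$ and $(+,+)$. The gradient of $W_{k,i}$ has the pattern $(0,-)$. The gradient of $A_{k-1}$ is $\big(1-m(k-1)M^{-3}-M^{-5},\,-M^{-5}\big)$, with the pattern $(+,-)$. In both cases the origin is interior to the triangle of gradients. So $B_{k,i}$ is a nondegenerate basis, and its vertex is the only point where its three pieces agree.

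Let $i<m$. Consider the line $A_k=W_{k,i}$ in $Y$, and let $z$ denote the common value of the two pieces. For fixed $\sigma\coloneqq y_{k-1}$, the difference $A_k-W_{k,i}$ increases with $y_k$, so $\sigma$ parametrizes the line. Let $-1\le\sigma\le2M^5$. At $y_k=k-iM^2\pm0.01$, estimate~\eqref{eq:f} gives $0<A_k<M^3$. By~\eqref{eq:w1}, the difference changes sign between these two values of $y_k$. Hence, on the line,
\begin{equation}\label{eq:gutter}
|y_k-k+iM^2|\le0.01,\qquad\big|z-k-(mk-i)M^2-\sigma/M^5\big|\le0.03.
\end{equation}
Again by~\eqref{eq:w1}, the function $W_{k-1,0}-z$ changes sign on the line between the two values $\sigma=k-1\pm0.01$. This locates the vertex of $B_{k,i}$.

For $B_{k,m}$, apply~\eqref{eq:gutter} to the line $A_{k-1}=W_{k-1,0}$, with $\sigma=y_{k-2}$ running through $[M^5,M^5+M^3]$. On this segment,
\[
|y_{k-1}-(k-1)|\le0.01,\qquad|z-k-m(k-1)M^2|\le0.04.
\]
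Moreover, $y_k=M^5-3-\sigma-y_{k-1}$ takes all values $k-mM^2+e$ with $|e|\le0.1$. At such a point,~\eqref{eq:f} gives $|A_k-z-e|\le0.07$. So $A_k=z$ for some $e$ with $|e|\le0.1$.
\end{proof}

\subsection{Following the pivots}

\begin{lemma}\label{lem:price}
Let $0\le k\le N$ and $0\le i\le m$, and let $y\in Y$ satisfy $y_{k-1}\approx k-1$ and $y_k\approx k-iM^2$.
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item If $i=0$ and $k<N$, then $A_{k+1}$ is the unique largest piece at $y$.
\item If $i\ge1$, then $W_{k,i-1}$ is the unique largest piece at $y$.
\end{enumerate}
In both cases its value is at least $M^5/2$.
\end{lemma}
\begin{proof}
Congruences are modulo $3$. We have $0.9M^5\le y_{k+1}\le2M^5$. Note that if $y_j\ge-2$, then $W_{j,h}(y)\le M^5/40$ for all $h$. This follows from~\eqref{eq:w2} for $h=0$, and from~\eqref{eq:w1} for $h\ge1$.

(a) All coordinates are at least $-2$, so all walls are at most $M^5/40$. If $j\not\equiv k+1$, then $A_j(y)\le M^3$ by~\eqref{eq:f}. Among the floors with $j\equiv k+1$, the only term that varies is a positive multiple of $j(M^5-y_{k+1}-j)$. This concave quadratic in $j$ has its maximum at
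\[
\tfrac12(M^5-y_{k+1})=\tfrac12(3+y_{k-1}+y_k)\approx k+1.
\]
Thus $A_{k+1}$ is strictly the largest of them, and $A_{k+1}(y)\ge y_{k+1}-1\ge M^5/2$.

(b) All floors are at most $3M^5$, and the walls with $j\not\equiv k$ are at most $M^5/40$. Consider $W_{j,h}$ with $j\equiv k$. The argument of $\varphi_j$ is $t=y_k+hM^2\approx k-(i-h)M^2$. If $h>i$, the value is negative. If $h=i$, it is at most $3^iM^5/40$. If $h=i-q$ with $q\ge2$, it is at most $1.01\,q\,3^{i-q}M^6\le0.7\cdot3^{i-1}M^6$ by~\eqref{eq:w3}. If $h=i-1$, it is at least $0.99\cdot3^{i-1}M^6$. So a largest piece has $j\equiv k$ and $h=i-1$. For this $h$, the value $\varphi_j(t)$ is a concave quadratic in $j$ with its maximum at $t+M^2\approx k$.
\end{proof}

\begin{thm}\label{thm:three}
For all $m\ge1$ and $N\ge2$, there is a program
\[
\min\{z\mid a_j\cdot y+b_j-z\le0\text{ for all }j,\ y\in\R^2,\ z\in\R\}
\]
with integer coefficients of size $2^{O(m)}N^{O(1)}$, and a starting basis, for which the Newton-type scheme with memory $m$ makes at least $(m+1)(N-1)$ iterations. In these iterations, all bases are nondegenerate and all choices are unique.
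\end{thm}
\begin{proof}
Start from $B_{1,0}$. By Lemmas~\ref{lem:vertex} and~\ref{lem:price}, at each basis of~\eqref{eq:seq} but the last, the unique most violated constraint is the new member of the next basis.

It remains to check that the vertex of each subsequent basis $B_{k,i}$ strictly satisfies the other stored constraints. The $m$ bases preceding $B_{k,i}$ all come after $B_{k-1,m}$ if $k\geq 3$. Thus, for every $k\geq2$, a stored piece outside $B_{k,i}$ is one of
\[
W_{k-2,0},\qquad W_{k-1,h}\ \ (h\ge1),\qquad W_{k,h}\ \ (h>i),\qquad A_{k-1}\ \ (\text{if }i<m).
\]
For each of these walls, the argument of $\varphi$ is at least $M^2-1$. So the wall is negative by~\eqref{eq:w1}, whereas $z>0$. For $i<m$, estimate~\eqref{eq:f} gives
\[
A_{k-1}(y)\le k+2+m(k-1)M^2<k-1+(mk-i)M^2<z.
\]
As $B_{k,i}$ is nondegenerate, its vertex is the unique optimum of the stored constraints together with the new one. Only the members of $B_{k,i}$ among them are tight there. Hence the scheme follows~\eqref{eq:seq}.

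Finally, eliminate $y_2$ and multiply all pieces by $M^5$. This does not affect the sequence of bases, and it makes the coefficients integers of size $3^mM^{O(1)}$.
\end{proof}

For $m=O(\log N)$, the coefficients are bounded by $K=N^{O(1)}$, and the number of iterations is $K^{\Omega(1)}$. This is the right order for a run without cycling, since such a program has only $K^{O(1)}$ bases. The lower bound extends to every $d>3$: add nonnegative variables that occur only in the objective, with coefficient $1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inverse optimization, decomposition and nearest points}\label{sec:cons}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

From now on $m=1$, and we write $W_k$ for $W_{k,0}$. We first return to inverse optimization, where the lower bound holds from the natural starting point $p=0$.

\begin{cor}\label{cor:inverse}
There are unconstrained instances of the inverse problem under the $3$-group norm on which the Newton-type scheme, started from the basis $x\ge0$, makes $2^{\Omega(n)}$ iterations.
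\end{cor}
\begin{proof}
Number the groups $0,1,2$, and use the unscaled pieces of Section~\ref{sec:three}. Put
\[
y^\circ\coloneqq(0,\,M^5-2,\,-1),\qquad\gamma\coloneqq(-M^2,\,1-M^2,\,-M^2),\qquad\pi\coloneqq y^\circ-\gamma>0.
\]
Let $\Gamma\coloneqq\pi_0+\pi_1+\pi_2$ and $\varepsilon\coloneqq M^{-20}$. The map $x=y-\gamma+\varepsilon z\pi$ is an affine bijection from $Y\times\R$ to $\R^3$, with $x_0+x_1+x_2=\Gamma(1+\varepsilon z)$. So minimizing $z$ is the same as minimizing the sum of the $x_i$.

In these coordinates, a constraint $f(y)-z$ has coefficients within $2M^4$ of $-1/(\varepsilon\Gamma)$ on all three variables, so they are negative. After multiplication by $M^5\Gamma$, all its coefficients are integers of size $N^{O(1)}$. Lemma~\ref{lem:encode} gives an instance with $n=O(\log N)$.

The constraint $x_i\ge0$ corresponds to the piece $C_i\coloneqq(\gamma_i-y_i)/(\varepsilon\pi_i)$. We claim that the first bases are
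\[
\{C_0,C_1,C_2\},\qquad\{C_0,A_1,C_1\},\qquad\{W_0,A_1,C_1\},\qquad\{W_0,A_1,W_1\}=B_{1,0}.
\]
The two middle sets are nondegenerate bases by the sign patterns in Lemma~\ref{lem:vertex}. For $0\le z\le2$, the equation $C_i=z$ gives $|y_i-\gamma_i|\le0.01$, and $W_0=z$ gives $|y_0|\le0.01$. In both middle sets,~\eqref{eq:f} then gives $A_1\approx1$, so their vertices do have $0\le z\le2$. All four vertices satisfy $x\ge0$, with $x_i>0$ whenever $C_i$ is not in the basis.

It remains to identify the entering pieces. At $x=0$ we have $y=y^\circ$, and $A_1$ enters by Lemma~\ref{lem:price}(a) with $k=0$. At the second vertex, the quadratic argument from Lemma~\ref{lem:price}(b) shows that $W_0$ and $W_1$ are the largest walls in their residue classes. The floors and the remaining walls are at most $3M^5$, and
\[
W_0\ge M^6-0.01M^4>M^6-0.99M^4+M^2\ge W_1.
\]
So $W_0$ enters. At the third vertex, $W_1$ enters by Lemma~\ref{lem:price}(b) with $k=i=1$.

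By Lemma~\ref{lem:vertex}, all vertices of~\eqref{eq:seq} have $y>\gamma$ and $z>0$, and hence $x>0$. The scheme therefore continues through~\eqref{eq:seq}.
\end{proof}

The dual of the program in Theorem~\ref{thm:three} is
\[
\max\Big\{\sum_j\lambda_jb_j\ \Big|\ \sum_j\lambda_ja_j=0,\ \sum_j\lambda_j=1,\ \lambda\ge0\Big\}.
\]
This is the Dantzig--Wolfe master problem for maximizing $b$ over $P\coloneqq\conv\{(a_j,b_j)\}$ under the two linking constraints $a=0$. The polytope $P$ has a short description, obtained by the reflection technique of~\cite{bn,bfmp}.

\begin{cor}\label{cor:dw}
For every $r\ge1$, there is an explicit linear program with $O(r)$ variables and constraints, coefficients of $O(r)$ bits, and two linking constraints, with the following property. From a suitable starting basis, Dantzig--Wolfe decomposition with exact pricing that retains only the basic columns makes at least $2^r$ iterations.
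\end{cor}
\begin{proof}
Let $\Pi_r\coloneqq\conv\{(k,k^2)\mid k=0,\dots,2^r-1\}$ and $\kappa\coloneqq2^{r+1}-1$. The affine map $(s,t)\mapsto(s,t)+(\kappa-2s)(1,\kappa)$ sends $(k,k^2)$ to $(\kappa-k,(\kappa-k)^2)$. Hence
\[
\Pi_{r+1}=\{(s,t)+\theta(1,\kappa)\mid(s,t)\in\Pi_r,\ 0\le\theta\le\kappa-2s\}.
\]
By induction, $\Pi_r$ is the projection of a system with $O(r)$ variables and constraints.

Take $N=3\cdot2^r-1$. For $k$ in a fixed residue class modulo $3$, the coefficients of $A_k$ and of $W_k$ are affine functions of $(k,k^2)$. So $P$ is the convex hull of six affine images of $\Pi_r$, and Balas' formulation for a union of polytopes~\cite{balas} gives a system of the stated size. Along~\eqref{eq:seq}, the pricing problem has a unique optimum in $P$, so the generated column does not depend on how the subproblem is solved.
\end{proof}

The algorithm of Gilbert, Johnson and Keerthi~\cite{gjk} computes the distance from the origin to a polytope $P\subseteq\R^3$. It maintains a simplex spanned by points of $P$, together with its point $p$ nearest to the origin. In each iteration, it adds a point of $P$ minimizing $p\cdot q$, computes the nearest point of the enlarged simplex, and retains the smallest face containing it. On a sufficiently flat polytope it imitates Dantzig's rule; see~\cite{dm} for a related simulation by Wolfe's method.

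\begin{cor}\label{cor:gjk}
For every $N\ge3$, there are a polytope in $\R^3$ with integer vertices of size $N^{O(1)}$ and a starting triangle from which the Gilbert--Johnson--Keerthi algorithm makes at least $2(N-1)$ iterations. On polytopes in the unit ball of $\R^3$, it needs $\varepsilon^{-\Omega(1)}$ iterations in the worst case to approximate the distance within $\varepsilon$.
\end{cor}
\begin{proof}
Let $f_j(y)=a_j\cdot y+b_j$ be the pieces of Theorem~\ref{thm:three}, and put $H\coloneqq1+\max_jb_j$. Take the convex hull of the points $q_j\coloneqq(Ra_j,H-b_j)$, where $R$ is a large integer.

Consider a basis of~\eqref{eq:seq} with vertex $(y,z)$. Since $z$ is a convex combination of the $b_j$, we have $H-z\ge1$. The vector $\nu\coloneqq(-y/R,1)$ satisfies
\begin{equation}\label{eq:gjk}
\nu\cdot q_j=H-f_j(y)\qquad\text{for all }j.
\end{equation}
So the three points of the basis lie in the plane $\nu\cdot q=H-z$, whose nearest point to the origin is $p=(H-z)\nu/\|\nu\|^2$. The first two coordinates of $p$ have size at most $N^{O(1)}/R$. The three gradients $a_j$ span a lattice triangle with the origin in its interior, and this triangle contains a disc of radius $N^{-O(1)}$ around the origin. Hence some $R=N^{O(1)}$ places $p$ in the relative interior of the triangle of the three points $q_j$, for all bases of~\eqref{eq:seq} at once.

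By~\eqref{eq:gjk}, the point added by the algorithm corresponds to the largest piece at $y$. At the next vertex of~\eqref{eq:seq}, the discarded piece is smaller than $z$. Again by~\eqref{eq:gjk}, the plane of the next triangle separates the discarded point from the origin. So the nearest point of the tetrahedron lies in the relative interior of that triangle, and the algorithm follows~\eqref{eq:seq}.

The squared distances strictly decrease, and they are rationals with numerators and denominators of size $N^{O(1)}$. After $N$ iterations the error is therefore still at least $N^{-O(1)}$. This remains true after scaling the polytope into the unit ball.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The Newton-type scheme is strongly polynomial with at most two parameters and exponential with three or more. For the weighted span, the dependence of the iteration bound on the weights can be removed. With one more parameter, it is a property of the method.

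The family in Corollary~\ref{cor:inverse} is built for the purpose, although the queries of the scheme are easy to answer, as each amounts to maximizing six quadratics in one integer variable. We do not know whether three parameters can force superpolynomially many iterations when $\cF$ consists of the paths or the perfect matchings of a graph. For the weighted span, a factor of $\log^2n$ remains between the two bounds of Corollary~\ref{cor:span}(a).

\end{document}
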